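\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\p}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One Determinant Suffices: A Short Regret Proof\\
for Partitioned Multi-Agent Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local rewards let a team of agents learn without exploring every joint action.
Zohar, Mannor and Tennenholtz quantify this with a regret theorem for their
Multi-OFUL algorithm. We give a one-page proof of their regret rate, in which
every mistake of every group is charged to a single determinant. The
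concentration step is proved in full from Ville's inequality. We also show that
their explicit inequality is false as printed, for every value of the
exploration parameter. Our corrected inequality keeps their leading constant,
changes one exponent inside a logarithm, and is nearly tight on the
counterexample.
\end{abstract}

\section{Introduction}

In cooperative multi-agent reinforcement learning (MARL), several agents act
together to earn a common return. A team of $n$ agents with $K$ actions each has
$K^n$ joint actions, so learning from one shared signal can be very slow.
Feedback addressed to small groups helps, much as an orchestra improves faster
when each section hears its own mistakes.

\citet{zohar} make this precise for linear bandits. Their Theorem~1, which we
take as their main theorem, bounds the regret of Multi-OFUL in terms of the
number of \emph{local} actions. Its proof imports a confidence theorem and an
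elliptical potential bound from \citet{aps}. It then re-indexes time for each
local action and recombines the resulting sums by Jensen's inequality.

We follow one number for the whole team: the product of the determinants of all
design matrices. Each mistake multiplies this number by a definite amount, and
the AM--GM inequality caps its final value. No truncated widths, separate
clocks, or regret bounds for individual groups are needed.

One qualification is essential. We prove the regret rate of \citet{zohar} for
every partition, but their explicit inequality is false in general, so we prove
it with corrections. Examples show why each correction is needed.

The paper makes three contributions. It gives the short proof
(Section~\ref{sec:regret}) and identifies the limits of the printed statement
(Section~\ref{sec:printed}). For completeness, it also settles the second
theorem of \citet{zohar}, on monotonic utilities, in a few lines
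(Section~\ref{sec:monotone}).

\section{Preliminaries}

Let $\p$ be a partition of the agents $[n]$ into groups, and let $\A=[K]^n$ with
$K\ge2$. Group $J$ has local actions $\A_J=[K]^J$, and
$K_\p=\sum_{J\in\p}K^{|J|}$ counts all local actions. The unknown parameters
$\theta^*_{i,k}\in\R^d$ have norm at most $S_\theta>0$. For $a\in\A_J$, put
$\theta_{J,a}=\sum_{i\in J}\theta^*_{i,a_i}$.

In round $t=1,2,\dots$, an adaptive adversary reveals a context $x(t)\in\R^d$ of
norm at most $S_x>0$. The team plays $a(t)\in\A$, and group $J$ observes
\[
r_J(t)=\ip{x(t)}{\theta_{J,a_J(t)}}+\eta_J(t).
\]
Let $\mathcal F_{J,t}$ be generated by the contexts and the actions of $J$ up to
round $t$, and by its noise before round $t$. With $R=R_{\max}>0$, we assume
$\mathbb E[e^{s\eta_J(t)}\mid\mathcal F_{J,t}]\le e^{s^2R^2/2}$ for all
$s\in\R$. Independence between groups is not needed. Since $\A$ is a product,
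the regret against the best joint action of each round is
\[
\Reg(T)=\sum_{t\le T}\sum_{J\in\p}\ell_J(t),\qquad
\ell_J(t)=\max_{a\in\A_J}\ip{x(t)}{\theta_{J,a}-\theta_{J,a_J(t)}}.
\]

Write $\|v\|_V^2=v^\top Vv$. Given $\lambda>0$ and $\delta\in(0,1)$, set
\[
g(t)=1+\frac{tS_x^2}{\lambda},\qquad
\delta_J=\frac{\delta}{|\p|K^{|J|}},\qquad
B_J=\sqrt\lambda\,|J|S_\theta,\qquad
C_J(t)=R\sqrt{d\log\frac{g(t)}{\delta_J}}.
\]
Algorithm~\ref{alg} uses the radius $\sqrt{\beta_J(t)}=B_J+C_J(t)$.

\begin{algorithm}[ht]
\caption{Multi-OFUL \citep{zohar}}\label{alg}
\begin{algorithmic}[1]
\State Given $\alpha,\lambda,\delta,\p$, set $V_{J,a}=\lambda I$ and $Y_{J,a}=0$
for all $J\in\p$, $a\in\A_J$
\For{$t=1,2,\dots$}
\State Read $x=x(t)$ and form the estimates $\hat\theta_{J,a}=V_{J,a}^{-1}Y_{J,a}$
\State Each group plays $a_J(t)\in\arg\max_{a\in\A_J}
\big\{\ip{x}{\hat\theta_{J,a}}+\alpha\sqrt{\beta_J(t)}\,\|x\|_{V_{J,a}^{-1}}\big\}$
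\State Each group adds $xx^\top$ to $V_{J,a_J(t)}$ and $r_J(t)x$ to $Y_{J,a_J(t)}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
We have repaired some misprints in the source. The vector $Y$ is indexed by the
local action, the maximization is over local actions, and the noise condition
includes the contexts. The source also prints $(1+tS_x)/\lambda$ for $g(t)$,
which can make the radius imaginary. We use the expression from the theorem of
\citet{aps} that it invokes. The two agree when $\lambda=S_x=1$, and our proof
works for any larger nondecreasing $g$.
\end{remark}

\section{Short Proofs for Value Partitions}

This section states the regret bound, compares it with the printed one, and then
turns to monotonic utilities. Appendix~A contains the counterexamples, and
Appendix~B contains the proofs of both theorems.

\subsection{Regret in Linear Bandits}\label{sec:regret}

Define
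\[
L(T)=dK_\p\log\Big(1+\frac{TS_x^2}{\lambda Kd}\Big),\qquad
\Gamma_m(T)=\sqrt\lambda\,nS_\theta
+R\sqrt{d\log\Big(K^n\Big(\frac{|\p|g(T)}{\delta}\Big)^{m}\Big)}.
\]

\begin{theorem}\label{thm:main}
Suppose $|\ip{x(t)}{\theta_{J,a}}|\le1$ for all $t,J,a$, and let
$\alpha\ge\max\{1,\sqrt{2/d}\}$. With probability at least $1-\delta$,
Algorithm~\ref{alg} satisfies, for all $T$ simultaneously,
\begin{equation}\label{eq:main}
\Reg(T)\le2\alpha\sqrt{T\,L(T)}\,\sqrt{\Gamma_{|\p|}(T)^2+\kappa(T)}.
\end{equation}
Here $\kappa(T)=\sum_{J}\max\{0,1-B_JC_J(T)\}$ is at most $|\p|$, and is zero
for all large $T$.
\end{theorem}

Since $|\p|\le n\le\log_2|\A|$, this gives the rate of \citet{zohar},
\[
\Reg(T)\le\widetilde{\mathcal O}\big(dR_{\max}\sqrt{TK_\p}\big).
\]
The convention is the one their own deduction requires:
$\alpha,\lambda,S_x,S_\theta$ are fixed, $R$ is bounded away from zero, and
logarithms of $T$, $1/\delta$ and $|\A|=K^n$ are hidden.

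\subsection{Relation to the Printed Bound}\label{sec:printed}

The analysis of \citet{zohar} takes $\alpha=1$ and claims, with probability at
least $1-\delta$,
\begin{equation}\label{eq:printed}
\Reg(T)\le2\sqrt{T\,dK_\p\log\Big(\lambda+\frac{TS_x^2}{Kd}\Big)}\;\Gamma_1(T).
\end{equation}
This logarithm can be negative if $\lambda<1$. If $\lambda\ge1$, it is at least
the logarithm in $L(T)$. So let $\lambda\ge1$, $d\ge2$, $\alpha=1$ and
$\kappa(T)=0$. Then Theorem~\ref{thm:main} proves \eqref{eq:printed}, including
its constant $2$, with $\Gamma_{|\p|}$ in place of $\Gamma_1$. For a single
group this is exactly \eqref{eq:printed}. In general, $|\p|\le n$ gives
\[
\frac{\Gamma_{|\p|}(T)}{\Gamma_1(T)}\le
\min\Big\{\sqrt{|\p|},\ \sqrt{1+\log_K\big(|\p|g(T)/\delta\big)}\Big\}.
\]

The original proof bounds the square of a sum over groups by the sum of the
squares, which omits the cross terms. No other argument, and no tuning of
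$\alpha$, can close this gap.

\begin{proposition}\label{prop:false}
Fix $d\ge1$. Let $\p$ consist of singletons, and take $K=2$,
$\lambda=S_x=S_\theta=R=1$, $T=n^6$ and $\delta=e^{-n^2}$. The right side of
\eqref{eq:printed} is then $\mathcal O(n^{9/2}\sqrt{\log n})$. However, for all
large even $n$ and every $\alpha>0$, some instance with means in $[0,1]$ has
$\Reg(T)\ge n^5/32$ with probability greater than $\delta$.
\end{proposition}

On this family, with $\alpha$ fixed, \eqref{eq:main} is
$\mathcal O(n^5\sqrt{\log n})$, so it is tight up to $\sqrt{\log n}$.
Appendix~A also shows that $\alpha=1$ fails when $d=1$, and that $\kappa$ cannot
be deleted.

\subsection{Monotonic Utilities and QSM}\label{sec:monotone}

Consider a multi-agent Markov decision process with finite action sets and
partial value functions $Q_i^\pi$ that sum to $Q^\pi$. Write
$Q_J^\pi=\sum_{i\in J}Q_i^\pi$. The $Q$-Summation Maximization (QSM) condition
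of \citet{zohar} requires
$\max_aQ^\pi(s,a)=\sum_{J\in\p}\max_aQ^\pi_J(s,a)$ for all states $s$ and
policies $\pi$.

\begin{assumption}\label{ass}
For each $\pi$, there are utilities $U_i^\pi$ and coordinatewise nondecreasing
functions $F_J^\pi:\R^n\to\R$ with
$Q_J^\pi(s,a)=F_J^\pi(U_1^\pi(s_1,a_1),\dots,U_n^\pi(s_n,a_n))$.
\end{assumption}

\begin{theorem}\label{thm:qsm}
Under Assumption~\ref{ass}, QSM holds and
$\prod_i\arg\max_{a_i}U_i^\pi(s_i,a_i)\subseteq\arg\max_aQ^\pi(s,a)$.
The two sets are equal if $\sum_JF_J^\pi$ is strictly increasing in each
coordinate.
\end{theorem}

The source asserts equality without strictness. Zero rewards, with $F_J^\pi=0$
and $U_i^\pi(s_i,a_i)=a_i$, show that the inclusion can be proper.

\section{Related Work}

\paragraph{Confidence Sets.}
\citet{aps} mix a martingale built from the noise, and treat the bias of the
estimator separately. Mixing the likelihood ratio handles both at once.
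\citet{wsr} introduce the prior--posterior ratio form of this idea, and
\citet{nr}, \citet{flynn} and \citet{kirschner} develop it for regression. Our
Lemma~\ref{lem} is their argument written as one integral, and we claim no
novelty for it. \citet{chen} study when such bounds can be made scale-invariant.

\paragraph{Elliptical Potentials.}
The shortest earlier route known to us joins these confidence sets to the
elliptical potential lemma \citep{dani,aps,ls}, as \citet{flynn} do for one
agent. That route bounds the regret by truncated widths, and then bounds the
truncated widths by a log-determinant. It gives the leading constant $2\sqrt2$
or $2/\sqrt{\log2}$. We keep its rank-one determinant identity and its use of
AM--GM. We also borrow the inequality $\log(1+z)\ge z/(1+z)$ from online ridge
regression \citep[Chapter~11]{cbl}. Our simplification is to apply that
inequality to the regret itself, for all groups and actions together. This
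removes the truncation and the separate sums, and yields the constant $2$.
\citet{carpentier} give another proof of the potential lemma through eigenvalue
increments. The short framework of \citet{krish} assumes concentration and does
not cover general contextual bandits.

\paragraph{Cooperative MARL.}
Within each group, Multi-OFUL is the disjoint LinUCB rule of \citet{li}.
\citet{mats} and \citet{jin} study local rewards for overlapping groups, without
contexts. The common-maximizer argument behind Theorem~\ref{thm:qsm} is that of
\citet{qmix} and \citet{zohar}, with the derivatives removed.

\section{Conclusion and Future Work}

One Gaussian integral and one determinant account for the regret of Multi-OFUL.
The exponential benefit of local rewards stands, although the explicit bound
must pay for $\log(1/\delta)$ once per group. Our lower bound concerns this
algorithm only. We leave open whether another algorithm attains
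\eqref{eq:printed} up to a constant factor.

\section*{Appendix A: Limitations of the Printed Bound}

Nothing in this appendix is used to prove the theorems. The examples rest on the
familiar tension between exploring too much and abandoning a good action after
bad luck \citep[see][]{audibert}.

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Here $K_\p=2n$ and $\Gamma_1(T)=\mathcal O(n)$, which gives the stated size of
\eqref{eq:printed}. Take $x(t)=e_1$, $\theta^*_{i,1}=\Delta e_1$ and
$\theta^*_{i,2}=0$. An action with $N$ earlier plays and total reward $S$ has
index
\[
\frac{S}{1+N}+\frac{b(t)}{\sqrt{1+N}},\qquad
b(t)=\alpha\Big(1+\sqrt{d\big(n^2+\log(2n(1+t))\big)}\Big).
\]
For large $n$ we have $b(T)\le2b(1)$.

\emph{Case 1: $b(1)\ge n/4$.} Use zero noise and $\Delta=1/(8n^2)$, so that
$\Delta\le b(1)/(2\sqrt T)$. Note that $T/4$ is an integer. Suppose an agent
plays action 2 fewer than $T/4$ times. At its last play of action 1, in round
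$t\le T$, the earlier counts satisfy $1+N_1\ge3T/4$ and $1+N_2\le T/4$.
Comparing the two indices gives
\[
\Delta\ge\Big(2-\frac2{\sqrt3}\Big)\frac{b(t)}{\sqrt T}>\frac{b(1)}{2\sqrt T},
\]
a contradiction. Hence $\Reg(T)\ge n\Delta T/4=n^5/32$ surely.

\emph{Case 2: $b(1)<n/4$.} Take $\Delta=1$. All noise is zero, except for an
independent standard normal $\xi$ when agent 1 first plays action 1. The event
$\xi\le-n$ has probability $e^{-(1/2+o(1))n^2}>\delta$. On this event, once that
action has been played, its index stays below $(1-n)/2+n/(2\sqrt2)<0$ through
round $T$. The index of action 2 is always positive. So agent 1 plays action 1
at most once, and $\Reg(T)\ge T-1\ge n^5/32$.
\end{proof}

\paragraph{Dependence on $n$.}
For $\alpha=1$, any $\delta$, and any $T$ divisible by $4$, the argument of
Case~1 with $\Delta=1/(2\sqrt T)$ gives regret at least $n\sqrt T/8$. The
singleton rate $\widetilde{\mathcal O}(dR\sqrt{TnK})$ therefore does rely on
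hiding $\log K^n$.

\paragraph{Dimension One.}
Take $n=d=\alpha=\lambda=R=1$, $K=2$, $x(t)=S_x=2$, $S_\theta=1/2$ and
$\delta=T^{-3}$. Use means $1$ and $0$, and the noise of Case~2. Then
$\beta(T)=(4+o(1))\log T$. After one play, the better action has index
$4(1+\xi)/5+2\sqrt{\beta(t)/5}$. This stays negative through round $T$ if
$\xi<-1-\sqrt{5\beta(T)}/2$, an event of probability $T^{-5/2+o(1)}>\delta$. The
regret is then at least $T-1$, while \eqref{eq:printed} is
$\mathcal O(\sqrt T\log T)$.

\paragraph{The Term $\kappa$.}
Take $n=T=\lambda=S_x=S_\theta=1$, $K=d=2$, $\delta=1/4$, $x(1)=e_1$, and
parameters $\pm e_1$. The first round is a tie, so for one assignment of the
signs the regret is $2$ with probability at least $1/2$. As $R\to0$, the right
side of \eqref{eq:printed} tends to $4\sqrt{\log(5/4)}<2$.

\section*{Appendix B: Missing Proofs}

\subsection*{Proof for Monotonic Decomposition}

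\begin{proof}[Proof of Theorem~\ref{thm:qsm}]
Fix $s$ and $\pi$, and let each $a_i^*$ maximize $U_i^\pi(s_i,\cdot)$. Passing
from any $a$ to $a^*$ lowers no utility, and hence lowers no $Q_J^\pi$. So $a^*$
maximizes every $Q_J^\pi$ and also their sum. This gives QSM and the inclusion.
If some $a_i$ is not a maximizer, the passage strictly raises a utility. It then
strictly raises $Q^\pi$ whenever $\sum_JF_J^\pi$ is strictly increasing.
\end{proof}

\subsection*{Proof for Linear Bandits}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $b_J(t)=\alpha(B_J+C_J(t))$ and
$\rho_J(t)=\alpha\sqrt{B_J^2+C_J(t)^2}\le b_J(t)$. By Lemma~\ref{lem} below,
with probability at least $1-\delta$,
\begin{equation}\label{eq:conf}
\|\hat\theta_{J,a}-\theta_{J,a}\|_{V_{J,a}}\le\rho_J(t)
\quad\text{for all $J,a$, at the start of every round $t$.}
\end{equation}
Work on this event, fix $T$, and let $c_J=b_J(T)+\rho_J(T)$. We follow
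\[
D=\prod_{J\in\p}\prod_{a\in\A_J}\det(V_{J,a}/\lambda),
\]
the determinant of a block-diagonal matrix of order $dK_\p$. Initially $D=1$.

\emph{Mistakes increase $D$.} Suppose $J$ plays $a$ in round $t\le T$. Write
$x=x(t)$, $\ell=\ell_J(t)\in[0,2]$ and $w=\|x\|_{V_{J,a}^{-1}}$. By
\eqref{eq:conf} and Cauchy--Schwarz, every action's index is at least its mean,
and the index of $a$ exceeds its mean by at most $c_Jw$. As $a$ has the largest
index, $\ell\le c_Jw$. Adding $xx^\top$ to $V_{J,a}$ multiplies $D$ by
$\det(I+V_{J,a}^{-1}xx^\top)=1+w^2$. Since $\log(1+z)\ge z/(1+z)$, it raises
$\log D$ by at least
\[
\log\Big(1+\frac{\ell^2}{c_J^2}\Big)\ge\frac{\ell^2}{c_J^2+\ell^2}
\ge\frac{\ell^2}{c_J^2+4}.
\]

\emph{$D$ stays small.} After round $T$, the block-diagonal matrix has trace at
most $dK_\p+|\p|TS_x^2/\lambda$. Since $K_\p\ge K|\p|$, AM--GM on its
eigenvalues gives $\log D\le L(T)$.

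Cauchy--Schwarz over the pairs $(t,J)$ now yields
\[
\Reg(T)^2\le\sum_{t,J}\frac{\ell_J(t)^2}{c_J^2+4}\cdot\sum_{t,J}(c_J^2+4)
\le L(T)\,T\sum_J(c_J^2+4).
\]
It remains to read off the constants, with $C_J=C_J(T)$. From
$c_J^2\le2b_J(T)^2+2\rho_J(T)^2$ and $\alpha\ge1$, we get
\[
c_J^2+4\le4\alpha^2\big((B_J+C_J)^2+1-B_JC_J\big).
\]
By the triangle inequality,
$\sqrt{\sum_J(B_J+C_J)^2}\le\sum_JB_J+\sqrt{\sum_JC_J^2}=\Gamma_{|\p|}(T)$.
This proves \eqref{eq:main}.
\end{proof}

The lemma uses the inequality of \citet{ville}: a nonnegative supermartingale
with constant initial value $M_1>0$ ever reaches $M_1/\varepsilon$ with
probability at most $\varepsilon$.

\begin{lemma}\label{lem}
If $\alpha\ge\max\{1,\sqrt{2/d}\}$, then \eqref{eq:conf} holds with probability
at least $1-\delta$.
\end{lemma}

\begin{proof}
Fix $J$ and $a$. Write $\theta=\theta_{J,a}$, and let $V_t,\hat\theta_t$ be the
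matrix and estimate at the start of round $t$. Define
\[
f_t(u)=\lambda\|u\|^2+\sum_{s<t:\,a_J(s)=a}\big(r_J(s)-\ip{x(s)}{u}\big)^2,
\qquad
M_t=\int_{\R^d}e^{(f_t(\theta)-f_t(u))/(2R^2)}\,du.
\]
Round $t$ multiplies the integrand by $e^{(2y\eta_J(t)-y^2)/(2R^2)}$, where
$y=\mathbf 1_{\{a_J(t)=a\}}\ip{x(t)}{u-\theta}$ is
$\mathcal F_{J,t}$-measurable. This factor has conditional mean at most $1$, so
$M_t$ is a supermartingale by Tonelli's theorem.

Completing the square gives
$f_t(u)=f_t(\hat\theta_t)+\|u-\hat\theta_t\|_{V_t}^2$. The integral is therefore
Gaussian:
\[
M_t=\frac{(2\pi R^2)^{d/2}}{\sqrt{\det V_t}}\,
\exp\Big(\frac{\|\theta-\hat\theta_t\|_{V_t}^2}{2R^2}\Big).
\]
Outside an event of probability at most $\delta_J$, we have
$M_t\le M_1/\delta_J$ for all $t$. Since $V_1=\lambda I$ and $\hat\theta_1=0$,
this reads
\[
\|\theta-\hat\theta_t\|_{V_t}^2\le
\lambda\|\theta\|^2+R^2\log\det(V_t/\lambda)+2R^2\log(1/\delta_J).
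\]
The right side is at most $\rho_J(t)^2$, because $\lambda\|\theta\|^2\le B_J^2$,
$V_t\preceq\lambda g(t)I$ and $\alpha^2\ge\max\{1,2/d\}$. Over all $J$ and $a$,
the failure probabilities sum to at most $\sum_JK^{|J|}\delta_J=\delta$.
\end{proof}

\end{document}
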